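\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{hyperref}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\Z{\mathbb{Z}}
\def\Unif{\operatorname{Unif}}
\def\Bern{\operatorname{Bern}}
\def\Binom{\operatorname{Binom}}
\def\Var{\operatorname{Var}}
\def\LCS{\operatorname{LCS}}
\def\eps{\varepsilon}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{On $p$-Sylow subgroups with expected longest increasing subsequence below the square root}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian elimination with partial pivoting, applied to certain random butterfly matrices, produces a uniform element of a $2$-Sylow subgroup of the symmetric group. Peca-Medlin and Zhong showed that on this subgroup, and on its analogue in $S_N$ for $N=p^n$, the expected longest increasing subsequence (LIS) is at least $N^{\alpha_p}$, where $\alpha_p>\frac12$ and $\alpha_p=1-o_p(1)$. They asked what happens on the other $p$-Sylow subgroups. We show that their lower bound does not extend to these, even with the exponent $\frac12$ of uniform permutations. For every prime $p$, including $p=2$, and every $n$, some $p$-Sylow subgroup has expected LIS at most $C_pN^{\gamma_p}$, where $\gamma_p<\frac12$ and $\gamma_p=\frac13+o_p(1)$. A known inequality gives the lower bound $N^{1/3}$ on every subgroup, so $\frac13$ is the best exponent that holds for all primes. The same upper bound holds for some conjugate of each transitive subgroup of the butterfly group of any arity. The constructions are probabilistic, and we do not determine the best exponent for a fixed prime.
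\end{abstract}

\tableofcontents

\section{Introduction}

Gaussian elimination with partial pivoting (GEPP) reorders the rows of its input, so running it on a random matrix produces a random permutation. For a nonsimple scalar butterfly matrix of order $2^n$ with independent uniform angles, this permutation is uniform on a $2$-Sylow subgroup of $S_{2^n}$ \cite{GPZ,PZ24}. That subgroup is the case $m=2$ of the nonsimple butterfly group $B_n^{(m)}\cong C_m\wr\cdots\wr C_m$, which acts on the $N=m^n$ leaves of the $m$-nary tree by rotating the children of each vertex. For prime $m=p$, its conjugates are exactly the $p$-Sylow subgroups of $S_N$.

Let $L(\sigma)$ be the length of the longest increasing subsequence (LIS) of $\sigma$. Peca-Medlin and Zhong \cite{PZ24} proved that for $\sigma\sim\Unif(B_n^{(m)})$,
\begin{equation}\label{eq: PZ}
N^{\alpha_m}\le \E L(\sigma)\le N^{\beta_m},\qquad \tfrac12<\alpha_m<\beta_m<1,\qquad \alpha_m=1-o_m(1).
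\end{equation}
Their results on cycles, developed further in \cite{PZ26}, apply to all $p$-Sylow subgroups at once. The LIS changes under conjugation, and they asked how it behaves on the other conjugates, both those that keep the block structure and those that do not \cite[Section 3.2]{PZ24}. We study how much of the lower bound in \eqref{eq: PZ} survives on all of them.

One might expect the exponent $\frac12$ to survive. A uniform permutation has $\E L(\sigma)=(2+o(1))\sqrt N$ (see \cite{Romik}), and the LIS for a wreath product of two large symmetric groups has the same order \cite{CD}. Bukh and Zhou \cite{BZ} conjectured that two iid permutations of $[N]$, with any law, have a longest common subsequence (LCS) of expected length at least $\sqrt N$. For the uniform law on a subgroup, this says $\E L(\sigma)\ge\sqrt N$. Kammoun \cite{Kammoun} proved the conjectured bound for conjugation invariant laws and large $N$. For arbitrary laws, Houdr\'e and Xu \cite{HX} obtained $N^{1/3}$ from an inequality of Beame and Huynh-Ngoc \cite{BH}, and they showed that the uniform law is not the minimizer when $N\ge4$.

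In the other direction, Beame, Blais and Huynh-Ngoc \cite{BBH} constructed $k\le\sqrt N$ permutations with pairwise LCS $O((kN)^{1/3})$. Bukh and Zhou \cite{BZ} constructed about $N^{1/3}$ permutations with pairwise LCS $O(N^{1/3})$. These are small algebraic families. A $p$-Sylow subgroup has exponentially many elements, with an independent rotation at each vertex of the tree, and only the order of the leaves can be chosen. When $p=2$, every pair of leaves is inverted with probability exactly $\frac12$, whatever that order is.

\subsection{Overview of results}

Our main result is that for each prime $p$ there are constants $C_p$ and $\gamma_p$ such that, for all $N=p^n$,
\begin{equation}\label{eq: main}
N^{1/3}\le \min_{G}\ \E_{\sigma\sim\Unif(G)}L(\sigma)\le C_pN^{\gamma_p},\qquad \gamma_p<\tfrac12,\qquad \gamma_p=\tfrac13+o_p(1),
\end{equation}
where $G$ ranges over the $p$-Sylow subgroups of $S_N$ (see Corollary~\ref{cor: sylow}). The lower bound is the one from \cite{HX}, and our contribution is the upper bound. It holds more generally for the minimum over the conjugates of any transitive subgroup of $B_n^{(m)}$, for any $m\ge2$ (see Theorem~\ref{thm: main}). This includes the simple butterfly group.

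In Section~\ref{sec: orders}, we view conjugates as orders of the leaves. We reduce the problem to finding one good random order on a tree of bounded depth.

In Section~\ref{sec: fixed m}, we obtain an exponent below $\frac12$ for each fixed $m$ (see Theorem~\ref{thm: below half}). Among leaves whose digits are suitably biased, the typical pairs (leaf, image) contain only short increasing subsequences. The few atypical pairs can contain long ones. We use deeper levels of the tree to gather the atypical pairs into rare clumps, which an increasing subsequence seldom visits. The resulting saving in the exponent is very small, and we do not estimate it.

In Section~\ref{sec: large m}, we show that the exponent can be taken to tend to $\frac13$ as $m$ grows. We start from the quadratic coordinates of \cite{BBH,BZ} and let their slope vary randomly from point to point. This gives a step that turns an exponent $\gamma\in[\frac13,\frac12]$ into $\frac16+\frac\gamma2$, which we then iterate.

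\subsection{Notation and preliminaries}

Throughout, $m\ge2$ and $N=m^n$. We identify $\Z_m$ with $\{0,\ldots,m-1\}$, and $[N]$ with the words $\Z_m^n$ in lexicographic order. Then $B_n^{(m)}$ consists of the maps
\[
\sigma(x)_j=x_j+c(x_1,\ldots,x_{j-1})\qquad(1\le j\le n),
\]
with one shift $c(v)\in\Z_m$ for each word $v$ of length less than $n$. A uniform element has iid uniform shifts. The simple butterfly group $B_{s,n}^{(m)}$ is the subgroup in which $c(v)$ depends only on the length of $v$. Each $\sigma\in B_n^{(m)}$ also permutes the words $v$ of length $j\le n$, and we write $\sigma(v,z)=(\sigma(v),\sigma_v(z))$ with $\sigma_v\in B_{n-j}^{(m)}$.

All orders are linear unless we speak of a product order. Let $\sigma$ be a permutation of a finite set $Y$, and let $A,A'\subset Y$ each carry its own order. We write $L(\sigma;A,A')$ for the largest size of a subset of $A\cap\sigma^{-1}A'$ on which $\sigma$ is increasing from $A$ to $A'$. For two orders $\prec,\prec'$ on all of $Y$, we write $L(\sigma;\prec,\prec')$. We use $\|\cdot\|_s$ for the $L^s$ norm of a random variable, and $H$ for entropy with natural logarithms.

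Let $\Lambda$ be the LIS of a uniform permutation of $z$ points. The usual first moment bound gives
\[
\P(\Lambda\ge t)\le\binom zt\frac1{t!}\le\Big(\frac{e^2z}{t^2}\Big)^t\le2^{-t}
\]
for positive integers $t\ge4\sqrt z$. So with $\zeta=\Lambda\mathbf 1(\Lambda>4\sqrt z)$, we have for $s\ge1$
\begin{equation}\label{eq: uniform}
\Lambda^s\le(16z)^{s/2}+\zeta^s,\qquad \E\zeta^s\le\sum_{t\ge1}t^s2^{-t}.
\end{equation}
The last sum is $6$ for $s=2$ and $150$ for $s=4$.

\section{Conjugates of butterfly groups}\label{sec: orders}

Let $\prec$ be an order on $[N]$, and let $\rho\in S_N$ send each point to its rank. Then $L(\sigma;\prec,\prec)=L(\rho\sigma\rho^{-1})$. Hence choosing a conjugate of a group amounts to choosing an order of the points.

\subsection{The lower bound}

Houdr\'e and Xu \cite[Proposition 8]{HX} proved $\E\LCS(\sigma,\tau)\ge N^{1/3}$ for iid $\sigma,\tau\in S_N$ with any law. We have $\LCS(\sigma,\tau)=L(\sigma^{-1}\tau)$. If $\sigma$ and $\tau$ are independent and uniform on a subgroup, then $\sigma^{-1}\tau$ is also uniform on it. This yields:

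\begin{proposition}[\cite{BH,HX}]\label{prop: lower}
If $G$ is a subgroup of $S_N$ and $\sigma\sim\Unif(G)$, then $\E L(\sigma)\ge N^{1/3}$.
\end{proposition}

\subsection{Reduction to bounded depth}

Call $\gamma$ \emph{attainable for $m$} if there is a constant $C$ with the following property. For every $n\ge1$, every transitive subgroup of $B_n^{(m)}$ has a conjugate $G$ in $S_N$ such that $\E L(\sigma)\le CN^\gamma$ for $\sigma\sim\Unif(G)$.

A conjugate uses the same order for positions and values. The next lemma lets us work with two independent orders instead.

\begin{lemma}\label{l: iterate}
Let $Y=\Z_m^d$ with $d\ge1$, and let $s\ge1$. Suppose $\prec,\prec'$ are iid random orders on $Y$ such that
\[
|Y|^{1/s}\,\|L(\tau;\prec,\prec')\|_s\le|Y|^\gamma\qquad\text{for every }\tau\in B_d^{(m)}.
\]
Then $\gamma$ is attainable for $m$.
\end{lemma}

\begin{proof}
Put $\lambda=|Y|^\gamma$, so $\lambda>1$, and let $r=\lfloor n/d\rfloor$. Read the first $rd$ digits of a leaf as a word in $Y^r$. It suffices to order $Y^r$, since breaking the remaining ties arbitrarily multiplies the LIS by at most $|Y|$.

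Attach an independent copy $\prec_v$ of $\prec$ to each $v\in Y^j$ with $0\le j<r$. Compare two words of $Y^r$ at the first letter where they differ, using $\prec_v$ for their common prefix $v$.

Fix $\sigma\in B_n^{(m)}$. For $v\in Y^j$, let $L_v$ be the largest size of a set of words in $Y^r$ extending $v$ on which $\sigma$ is increasing. Thus $L_v=1$ when $j=r$. If $j<r$ and $\tau\in B_d^{(m)}$ is the action of $\sigma_v$ on the next letter, then
\[
L_v\le L(\tau;\prec_v,\prec_{\sigma(v)})\cdot\max_{y\in Y}L_{vy}.
\]
The two factors are independent, because the second uses only orders attached to longer words. Suppose $\sigma(v)\ne v$. Then $\prec_v$ and $\prec_{\sigma(v)}$ are independent, and no extension of $v$ is fixed. Since $\|\max_yL_{vy}\|_s\le|Y|^{1/s}\max_y\|L_{vy}\|_s$, induction on $r-j$ gives $\|L_v\|_s\le\lambda^{r-j}$.

Let $f_j(\sigma)$ count the fixed words in $Y^j$. Every word of $Y^r$ is either fixed or has a shortest prefix that is not fixed. So, averaging over the orders,
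\[
\E L_\varnothing\le f_r(\sigma)+\sum_{j=0}^{r-1}f_j(\sigma)\,|Y|\,\lambda^{r-j-1}.
\]
A subgroup that is transitive on the leaves is transitive on each $Y^j$, so $f_j$ has mean $1$ on it by Burnside's lemma. The average of $L_\varnothing$ over both the subgroup and the orders is therefore at most $1+|Y|\lambda^r/(\lambda-1)=O(N^\gamma)$. Some choice of the orders does at least this well.
\end{proof}

\section{An exponent below \texorpdfstring{$\frac12$}{1/2} for each \texorpdfstring{$m$}{m}}\label{sec: fixed m}

In this section $m$ is fixed. We first build a random ordered subset of the leaves whose LIS against an independent copy is much smaller than the square root of their expected overlap. We then cover the leaves by such subsets to get an order for Lemma~\ref{l: iterate}.

\subsection{Biased digits}

We bound increasing sets by giving the points weights that sum to at most $1$ on each such set. This is the way graph entropy bounds cliques (see \cite{CKLMS}), although we need no result from that theory.

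\subsubsection{\texorpdfstring{$m=2$}{m=2}}

We begin with an informal description of the binary case. Let $X,X'$ be independent digits that equal $0$ with probability $\frac34$. Think of them as a digit of a leaf and the corresponding digit of its image. Set
\[
q(0,1)=q(1,0)=1,\qquad q(0,0)=\tfrac9{10},\qquad q(1,1)=\tfrac1{10}.
\]
An increasing set enters only one child of a vertex whose children are swapped. So at every vertex, the weights of the children it enters sum to at most $1$. At depth $k$, it then contains at most about $e^{kh}$ pairs (leaf, image) that are typical for $(X,X')$, where $h=-\E\ln q(X,X')\approx0.2032$.

On average, a uniform element of $B_k^{(2)}$ has about $e^{k(2H(X)-\ln2)}$ typical pairs, and $2H(X)-\ln2\approx0.4315>2h$. So the LIS among typical pairs is exponentially smaller than the square root of their number. We now make this precise for every $m\ge2$.

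\subsubsection{General \texorpdfstring{$m$}{m}}

Let $X,X'$ be iid with a law $P$ of full support on $\{0,\ldots,m-1\}$. With sums and differences taken in $\Z$, define
\begin{align*}
q_{+1}(x,x')&=\P(X=x\mid X-X'=x-x'),\\
q_{-1}(x,x')&=\P(X+X'=x+x'\mid X+X'\equiv x+x'\bmod m).
\end{align*}
Both functions are positive and symmetric in $(x,x')$.

\begin{lemma}\label{l: local}
Let $\eps\in\{\pm1\}$ and $c\in\Z_m$. If $\varphi(x)=(\eps x+c)\bmod m$ is increasing on $I\subset\{0,\ldots,m-1\}$, then $\sum_{x\in I}q_\eps(x,\varphi(x))\le1$.
\end{lemma}

\begin{proof}
For $\eps=1$, the map $\varphi$ has two increasing runs (one possibly empty), and the second lies below the first. So $I$ is contained in one run, on which $x-\varphi(x)$ is constant. For $\eps=-1$, the integers $x+\varphi(x)$ with $x\in I$ are distinct and all congruent to $c$. In both cases the summands are probabilities of disjoint events under the same conditioning.
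\end{proof}

Let $h=-\frac12\sum_{\eps=\pm1}\E\ln q_\eps(X,X')$.

\begin{lemma}\label{l: entropy}
There is a law $P$ with positive rational entries for which $2h<2H(X)-\ln m$.
\end{lemma}

\begin{proof}
By the chain rule,
\[
2h=2H(X)-H(X-X')+H(X+X')-H(X+X'\bmod m).
\]
So we need
\begin{equation}\label{eq: sum diff}
H(X-X')-H(X+X')>\ln m-H(X+X'\bmod m).
\end{equation}
Let $\chi$ be the indicator of $\{0,\ldots,m-1\}$ and let $f=\delta_0-\delta_{m-1}$. Take $P=(\chi+\theta f)/m$ for a small rational $\theta>0$. Then $m-1-X'$ has law $(\chi-\theta f)/m$. With $r=\chi*\chi$, the laws of $X-X'+m-1$ and $X+X'$ are, respectively,
\[
\frac{r-\theta^2f*f}{m^2}\qquad\text{and}\qquad\frac{r+2\theta\,\chi*f+\theta^2f*f}{m^2}.
\]
For $0\le i\le2m-2$, we have $r(i)=\min(i+1,2m-1-i)$ and $(\chi*f)(i)=\operatorname{sign}(m-1-i)$. Also $f*f=\delta_0-2\delta_{m-1}+\delta_{2m-2}$. Summing over this range of $i$,
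\[
\sum(\chi*f)\ln r=0,\qquad\sum(f*f)\ln r=-2\ln m,\qquad\sum\frac{(\chi*f)^2}r=2\sum_{j=1}^{m-1}\frac1j.
\]
For a small perturbation $\phi$ with sum zero, Taylor's formula gives
\[
H\Big(\frac{r+\phi}{m^2}\Big)=H\Big(\frac r{m^2}\Big)-\frac1{m^2}\sum\Big(\phi\ln r+\frac{\phi^2}{2r}\Big)+O(\max|\phi|^3).
\]
Hence the left side of \eqref{eq: sum diff} equals
\[
\frac{4\theta^2}{m^2}\Big(\sum_{j=1}^{m-1}\frac1j-\ln m\Big)+O(\theta^3),
\]
and the coefficient of $\theta^2$ is positive. Since $f$ has sum zero, the law of $X+X'\bmod m$ is within $O(\theta^2)$ of uniform. The right side of \eqref{eq: sum diff} is thus $O(\theta^4)$, and \eqref{eq: sum diff} holds for small $\theta$.
\end{proof}

Fix this $P$, and define $\kappa>0$ by $2H(X)-\ln m=2h+4\kappa$. From now on, $k$ is a large common multiple of the denominators of $P$. Let $U\subset\Z_m^k$ be the set of words in which each digit $x$ occurs exactly $kP(x)$ times. Each word of $U$ has probability $e^{-kH(X)}$ under $P^{\otimes k}$, and $|U|\ge(k+1)^{-m}e^{kH(X)}$ \cite[Theorem 11.1.3]{CT}. Put
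\[
\Omega=\{\pm1\}^k\times U,\qquad\ell=e^{k(h+\kappa)},\qquad\nu=|U|^2/m^k.
\]
Call a pair $\omega=(\eps,u)$, $\omega'=(\eps',u')$ of elements of $\Omega$ \emph{good} if $\omega\ne\omega'$ and
\[
\prod_{j=1}^kq_{\eps_j\eps_j'}(u_j,u_j')\ge1/\ell.
\]
Otherwise call it \emph{bad}. This relation is symmetric. Let $\eta$ be the fraction of pairs in $\Omega^2$ that are bad.

If the signs are uniform and $u,u'\sim P^{\otimes k}$, all independent, then the variables $-\ln q_{\eps_j\eps'_j}(u_j,u'_j)$ are bounded and iid with mean $h$. By Hoeffding's inequality, their sum exceeds $k(h+\kappa)$ with exponentially small probability. Conditioning on $u,u'\in U$ multiplies this probability by at most $(k+1)^{2m}$. The pairs with $\omega=\omega'$ form a fraction at most $2^{-k}$. Finally, $\nu\ge(k+1)^{-2m}e^{2\kappa k}\ell^2$. So there is $c_0>0$ such that, for large $k$,
\begin{equation}\label{eq: gain}
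\eta\le e^{-2c_0k}\qquad\text{and}\qquad\ell^2\le e^{-2c_0k}\nu.
\end{equation}

For $\eps\in\{\pm1\}^k$ and $u\in\Z_m^k$, write $\eps u$ for the coordinatewise product in $\Z_m^k$.

\begin{lemma}\label{l: good}
Let $\eps,\eps'\in\{\pm1\}^k$ and $\pi\in B_k^{(m)}$, and put $\tilde\pi(u)=\eps'\pi(\eps u)$. Suppose $\tilde\pi$ is lexicographically increasing on $S\subset U\cap\tilde\pi^{-1}U$. If the pair $((\eps,u),(\eps',\tilde\pi(u)))$ is good for every $u\in S$, then $|S|\le\ell$.
\end{lemma}

\begin{proof}
Given $u_1,\ldots,u_{j-1}$, we have $\tilde\pi(u)_j=\eps_j\eps'_ju_j+c$ for a fixed $c\in\Z_m$. This map is increasing on the set of digits that follow the given prefix in $S$. Applying Lemma~\ref{l: local} for $j=k,k-1,\ldots,1$ gives
\[
\sum_{u\in S}\prod_{j=1}^kq_{\eps_j\eps'_j}(u_j,\tilde\pi(u)_j)\le1.
\]
Each summand is at least $1/\ell$.
\end{proof}

\subsection{Making the bad pairs rare}

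Being bad is a property of a word together with its image, so we cannot simply delete the bad pairs. Instead we hang a set of leaves $T_\omega$ below each $\omega\in\Omega$. The expected overlap of two of these sets will be the same for all pairs. It will be concentrated for good pairs, and usually zero for bad ones.

List the sets $\{\omega,\omega'\}$ with $(\omega,\omega')$ bad as $F_1,\ldots,F_R$. This list includes all singletons, and a pair is bad exactly when some $F_i$ contains both of its members. Note $R\le|\Omega|^2\le m^{4k}$. Put
\[
W=m^{6k},\qquad V=m^{7k}.
\]
Consider words $z=(z_0,z_1,\hat z_1,\ldots,z_R,\hat z_R)$ with $z_0\in\Z_m^{6k}$ and $z_i,\hat z_i\in\Z_m^{7k}$ for $i\ge1$. Let $T_\omega$ be the set of those $z$ that satisfy, for each $i\ge1$,
\[
z_i=0\ \text{ if }\omega\in F_i,\qquad\qquad\hat z_i=0\ \text{ if }\omega\notin F_i.
\]
Thus $T_\omega$ contains $WV^R$ of the $WV^{2R}$ words.

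\begin{lemma}\label{l: clump}
Let $\tau\sim\Unif(B_{6k+14kR}^{(m)})$ and $Z=|T_\omega\cap\tau^{-1}T_{\omega'}|$. Then $\E Z=W$ and $\Var Z\le WRV$. If $(\omega,\omega')$ is good, then $\Var Z\le WR$. If it is bad, then $\P(Z>0)\le m^{-k}$.
\end{lemma}

\begin{proof}
Let $Z_i$ count the prefixes $(z_0,\ldots,z_i,\hat z_i)$ of words of $T_\omega$ that $\tau$ sends to prefixes of words of $T_{\omega'}$. Then $Z_0=W$ and $Z_R=Z$. The shifts of $\tau$ are independent, so $(Z_i)$ is a branching process. Its offspring law at step $i$ is one of the following.
\begin{itemize}
\item If neither $\omega$ nor $\omega'$ is in $F_i$, then $z_i$ is free and $\hat z_i=0$ must be sent to $0$. The law is $\Binom(V,1/V)$.
\item If exactly one is in $F_i$, then one of $z_i,\hat z_i$ is prescribed, and so is the image of the other. There is exactly one offspring.
\item If both are in $F_i$, then $z_i=0$ must be sent to $0$ and $\hat z_i$ is free. The law is $V\Bern(1/V)$.
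\end{itemize}
All three laws have mean $1$. So $\E Z_i=W$, and $\Var Z$ is $W$ times the sum of the $R$ offspring variances. In the three cases, these are at most $1$, $0$ and $V$. The third case never occurs for a good pair. For a bad pair it occurs at some step $i$, and then $\P(Z>0)\le\E Z_{i-1}/V=m^{-k}$.
\end{proof}

Let $d_1=7k+14kR$, $Y_1=\Z_m^{d_1}$ and $N_1=|Y_1|$. Define a random ordered subset of $Y_1$ by choosing $\eps\sim\Unif(\{\pm1\}^k)$ and setting
\[
A=\{(\eps u,z):u\in U,\ z\in T_{(\eps,u)}\}.
\]
Order $A$ first by $u$, lexicographically, and then for each $u$ by an independent uniform order on $T_{(\eps,u)}$. The size of $A$ is deterministic, and $|A|^2/N_1=\nu W$.

\begin{proposition}\label{prop: piece}
Let $A'$ be an independent copy of $A$, and let $\tau\sim\Unif(B_{d_1}^{(m)})$ be independent of both. Then $\Theta=L(\tau;A,A')$ satisfies
\[
\sum_{t\ge1}\P(\Theta\ge t)^{1/2}=o_k(1)\cdot\frac{|A|}{\sqrt{N_1}}.
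\]
\end{proposition}

\begin{proof}
Condition on the sign vectors $\eps,\eps'$ of $A,A'$ and on the action $\pi$ of $\tau$ on the first $k$ digits. Define $\tilde\pi$ as in Lemma~\ref{l: good}. Call $u\in U\cap\tilde\pi^{-1}U$ good or bad according to the pair $((\eps,u),(\eps',\tilde\pi(u)))$. For such $u$, let $Z_u$ count the points of $A\cap\tau^{-1}A'$ with prefix $\eps u$, and let $\Lambda_u$ be the LIS of $\tau$ on these points.

The pairs $(Z_u,\Lambda_u)$ are conditionally independent. Each $Z_u$ is as in Lemma~\ref{l: clump}. Given $Z_u$, the variable $\Lambda_u$ is the LIS of a uniform permutation of $Z_u$ points. By Lemma~\ref{l: good},
\begin{equation}\label{eq: split}
\Theta\le\ell\max_{u\text{ good}}\Lambda_u+\sum_{u\text{ bad}}\Lambda_u.
\end{equation}

For the good words, use $\max Z_u\le W+\sum|Z_u-W|$ and $|U|^2R\le W$. With \eqref{eq: uniform}, this gives
\[
\E\max_{u\text{ good}}\Lambda_u^2\le16\big(W+|U|\sqrt{WR}\big)+6|U|\le38W.
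\]
For a bad word, $\E\Lambda_u^2\le16W+6\le22W$. Cauchy--Schwarz then gives
\[
(\E\Lambda_u)^2\le\P(Z_u>0)\,\E\Lambda_u^2\le22Wm^{-k}.
\]
If there are $b$ bad words, then $b\le m^k$, and independence yields
\[
\E\Big(\sum_{u\text{ bad}}\Lambda_u\Big)^2\le22Wb+22Wm^{-k}b^2\le44Wb.
\]
Now remove the conditioning. Given the signs, each $\tilde\pi(u)$ is uniform on $\Z_m^k$, so $\E b=\eta\nu$. By \eqref{eq: gain} and \eqref{eq: split},
\[
\|\Theta\|_2\le\ell\sqrt{38W}+\sqrt{44W\eta\nu}\le13e^{-c_0k}\sqrt{\nu W}.
\]

We also need a crude fourth moment. By \eqref{eq: uniform} and Lemma~\ref{l: clump}, conditionally
\[
\E\Lambda_u^4\le256(W^2+WRV)+150\le662m^{17k}.
\]
Since $\Theta\le\sum_u\Lambda_u$, we get $\E\Theta^4\le662m^{21k}$. Apply Markov's inequality with the second moment for $t\le m^{11k}$, and with the fourth moment for larger $t$. This gives
\[
\sum_{t\ge1}\P(\Theta\ge t)^{1/2}\le13(1+11k\ln m)e^{-c_0k}\sqrt{\nu W}+26.
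\]
The claim follows, since $\sqrt{\nu W}=|A|/\sqrt{N_1}$ tends to infinity with $k$.
\end{proof}

\subsection{Assembling the order}

We first turn $A$ into a random partition of $Y_1$ into ordered \emph{pieces}. Let $J=\lceil8N_1/|A|\rceil$, so $J\le9N_1/|A|$. Take copies $A_1,\ldots,A_J$ of $A$ and $\tau_1,\ldots,\tau_J\sim\Unif(B_{d_1}^{(m)})$, all independent. Give $\tau_iA_i$ the order carried over from $A_i$. The $i$th piece is $\tau_iA_i$ with the earlier pieces removed. Each point left uncovered becomes a piece by itself. A given point is uncovered with probability $(1-|A|/N_1)^J\le e^{-8}$.

Take two independent partitions of this kind, and fix $\tau\in B_{d_1}^{(m)}$. A \emph{cell} is a pair of pieces $(Q,Q')$, one from each partition, with $Q\cap\tau^{-1}Q'\neq\varnothing$. Its \emph{weight} is $L(\tau;Q,Q')$. There are at most $N_1$ cells, each of weight at most $N_1$.

For the $i$th and $j$th pieces, the weight is at most $L((\tau'_j)^{-1}\tau\tau_i;A_i,A'_j)$, which has the law of $\Theta$. Each uncovered point of either partition gives one cell, of weight $1$. So the expected number of cells of weight at least $t$ is at most
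\[
\mu_t=J^2\,\P(\Theta\ge t)+2e^{-8}N_1\mathbf 1(t=1).
\]
Since $\sqrt{2e^{-8}}<\frac1{30}$, Proposition~\ref{prop: piece} lets us fix $k$ so large that
\begin{equation}\label{eq: mu}
\sum_{t\ge1}\sqrt{\mu_t}\le\tfrac1{30}\sqrt{N_1}.
\end{equation}
From now on $k$, and hence $N_1$, is a constant.

Let $Y_0=\Z_m^{d_0}$, $M=|Y_0|$ and $Y=Y_0\times Y_1$. For each $v\in Y_0$, partition $\{v\}\times Y_1$ independently as above. Define $\prec$ on $Y$ by listing all the pieces, over all $v$, in a uniformly random order, and keeping the order inside each piece. Let $\prec'$ be an independent copy.

\begin{proposition}\label{prop: scatter}
Let $s=\log_2|Y|$. If $d_0$ is large enough, then $\|L(\sigma;\prec,\prec')\|_s\le\frac14\sqrt{|Y|}$ for every $\sigma\in B_{d_0+d_1}^{(m)}$.
\end{proposition}

\begin{proof}
The cells \emph{at $v$} are those formed, with $\tau=\sigma_v$, by the pieces of $\prec$ over $v$ and the pieces of $\prec'$ over $\sigma(v)$. Call the first piece of a cell its column and the second its row. Cells at different $v$ have different columns and different rows. The cells met by an increasing set form a chain in the product of the column order and the row order.

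Let $\ell_t$ be the largest size of a chain of cells of weight at least $t$ that lie at distinct $v$. Let $\ell_*$ be the largest number of $v$ at which one chain has two or more cells. An increasing set has at most $N_1$ points over each $v$, and its number of points in a cell is at most the weight. Therefore
\begin{equation}\label{eq: layers}
L(\sigma;\prec,\prec')\le N_1\ell_*+\sum_{t=1}^{N_1}\ell_t.
\end{equation}

Given the partitions, $j$ cells at distinct $v$ form a chain with probability $1/j!$. The collections of weighted cells at different $v$ are independent. So for positive integers $j\ge3\sqrt{M\mu_t}$,
\[
\P(\ell_t\ge j)\le\binom Mj\frac{\mu_t^j}{j!}\le\Big(\frac{e^2M\mu_t}{j^2}\Big)^j\le\Big(\frac{e^2}9\Big)^j.
\]
We use this with $j=\lceil3\sqrt{M\mu_t}+M^{2/5}\rceil$.

To bound $\ell_*$, take instead $j=\lceil M^{2/5}\rceil$. Suppose $\ell_*\ge2j$. Then some chain has two cells in different rows at each of $j$ values of $v$, or the same holds for columns. In the first case, there are at most $\binom MjN_1^{2j}$ ways to choose these $2j$ cells. Their rows are distinct. Given the order of the columns, at most $2^j$ relative orders of these rows make the cells a chain. The second case is symmetric, so for large $M$,
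\[
\P(\ell_*\ge2j)\le2\binom MjN_1^{2j}\frac{2^j}{(2j)!}\le2\Big(\frac{e^3MN_1^2}{2j^3}\Big)^j\le2\Big(\frac{e^2}9\Big)^j.
\]

Combine these bounds with \eqref{eq: mu} and \eqref{eq: layers}. Outside an event of probability at most $(N_1+2)(e^2/9)^{M^{2/5}}$, we have
\[
L(\sigma;\prec,\prec')\le\tfrac1{10}\sqrt{|Y|}+O(M^{2/5}),
\]
uniformly in $\sigma$. We always have $L(\sigma;\prec,\prec')\le|Y|$, and $s=O(\ln M)$. So the exceptional event contributes $o(1)$ to the $L^s$ norm as $M\to\infty$.
\end{proof}

With this $s$, we have $|Y|^{1/s}=2$. Hence Lemma~\ref{l: iterate} applies with $|Y|^\gamma=\frac12\sqrt{|Y|}$, and we have proved:

\begin{theorem}\label{thm: below half}
For every $m\ge2$, some $\gamma<\frac12$ is attainable for $m$.
\end{theorem}

\begin{remark}
For $m=2$, leaving the block structure is necessary. The group $B_n^{(2)}$ is the full automorphism group of the binary tree, so conjugation by a permutation that preserves the nested blocks does not change it.
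\end{remark}

\section{The exponent \texorpdfstring{$\frac13$}{1/3} for large \texorpdfstring{$m$}{m}}\label{sec: large m}

For large $m$ we use Lemma~\ref{l: iterate} with $d=1$, where the group consists of the rotations of $\Z_m$. For iid random orders $\prec,\prec'$ on $\Z_m$, put
\[
L^*=\max_{c\in\Z_m}L(x\mapsto x+c;\prec,\prec').
\]
Call $\gamma$ a \emph{rotation exponent} if, for all $s\ge1$ and $\delta>0$, there is a constant $C$ such that every $\Z_m$ has a random order with $\|L^*\|_s\le Cm^{\gamma+\delta}$.

It is enough to prove such bounds for each $c$ separately, uniformly in $c$, and for integer $s$. Indeed, the maximum over $c$ costs a factor $m^{1/s}$, and we may first increase $s$ to an integer above $1/\delta$. Uniform orders and \eqref{eq: uniform} thus show that $\frac12$ is a rotation exponent.

\subsection{Coordinates with a varying slope}

Up to normalization, the permutations in \cite{BZ} order the points $(x,y,w)$ over a prime field lexicographically by
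\[
(a,b,w)=(x-2ty+t^2w,\ y-tw,\ w),
\]
with one slope $t$ for each permutation. Two such systems satisfy $a-a'=-(t-t')(b+b')$. When $t\ne t'$, fixing $a$ and $a'$ therefore fixes $b+b'$, so the middle coordinate is reversed. However, two random slopes coincide too often for the high moments that we need. We will let the slope depend on $b$, as the slope of a characteristic does in Burgers' equation. Then two systems have nearly equal slopes only near a few values of $b$.

Let $K$ be a prime and $d\ge1$. We work in the ring $\Z_{K^d}$, where congruence modulo $K^j$ with $j\ge d$ means equality. Write $b=\sum_{j=0}^{d-1}b_jK^j$ with digits in $\{0,\ldots,K-1\}$, and put $b|_j=\sum_{i<j}b_iK^i$. Take iid uniform digits $\xi(v)$, indexed by the words $v$ over $\Z_K$ of length less than $d$. Define
\[
t(b)=\sum_{j=0}^{d-1}\xi(b_0,\ldots,b_{j-1})K^j,\qquad g(b)=\sum_{j=0}^{d-1}t(b|_j)\,b_jK^j.
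\]
If $\tilde b\equiv b\bmod K^j$, then
\begin{equation}\label{eq: smooth}
t(\tilde b)\equiv t(b)\bmod K^{j+1},\qquad g(\tilde b)-g(b)\equiv t(b)(\tilde b-b)\bmod K^{2j+1}.
\end{equation}
The first congruence is immediate. For the second, the terms of index $i<j$ cancel, while for $i\ge j$ both $t(b|_i)$ and $t(\tilde b|_i)$ are congruent to $t(b)$ modulo $K^{j+1}$.

By \eqref{eq: smooth}, for each $w$ the map $b\mapsto b+wt(b)$ preserves the exact power of $K$ dividing a difference. It therefore permutes the residues modulo $K^j$ for each $j\le d$. So each point $(x,y,w)\in\Z_{K^d}^3$ has unique coordinates $(a,b,w)$ with
\begin{equation}\label{eq: coords}
y=b+wt(b),\qquad x=a+2g(b)+wt(b)^2.
\end{equation}
For two points, we mark the second with a tilde and write $\Delta x=\tilde x-x$, and so on.

\begin{lemma}\label{l: linear}
Suppose two points have $\Delta b\equiv0\bmod K^j$, and let $t=t(b)$. Then
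\[
\Delta b\equiv\Delta y-t\Delta w\bmod K^{j+1},\qquad\Delta a\equiv\Delta x-2t\Delta y+t^2\Delta w\bmod K^{2j+1}.
\]
\end{lemma}

\begin{proof}
With $\tilde t=t(\tilde b)$, expanding \eqref{eq: coords} gives
\begin{align*}
\Delta y-t\Delta w&=\Delta b+\tilde w(\tilde t-t),\\
\Delta x-2t\Delta y+t^2\Delta w&=\Delta a+2\big(g(\tilde b)-g(b)-t\Delta b\big)+\tilde w(\tilde t-t)^2.
\end{align*}
Now apply \eqref{eq: smooth}.
\end{proof}

Fix a translation $\tau$ of $\Z_{K^d}^3$, by the vector $(x^\circ,y^\circ,w^\circ)$. Take a second coordinate system, built from independent digits $\xi'$. For each point, let $(a,b,w)$ be its coordinates in the first system, and let $(a',b',w')$ be the coordinates of its image under $\tau$ in the second. Write $t=t(b)$ and $t'=t'(b')$. The \emph{contact} of the point is the largest $i\le d$ with $t\equiv t'\bmod K^i$. Put two points in the same \emph{class} if they have the same contact $i$ and the same value of $b\bmod K^i$.

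\begin{lemma}\label{l: classes}
On a class of contact $i$, the residue $b'\bmod K^i$ is constant. For each integer $s\ge1$, the number of classes of contact $i$ has $L^s$ norm $O(i+1)$, with a constant depending only on $K$ and $s$.
\end{lemma}

\begin{proof}
Let $\psi(b)=b+y^\circ-w^\circ t(b)$, which permutes the residues modulo each $K^i$. We have $b'+(w+w^\circ)t'=b+wt+y^\circ$, and so
\[
b'=\psi(b)+(w+w^\circ)(t-t').
\]
Thus a point of contact $i$ has $b'\equiv\psi(b)\bmod K^i$, which proves the first claim. By \eqref{eq: smooth}, its residue $b\bmod K^i$ also lies in
\[
E_i=\{r\bmod K^i:\ t(r)\equiv t'(\psi(r))\bmod K^i\}.
\]
So there are at most $|E_i|$ classes of contact $i$.

Condition on $\xi$. A residue modulo $K^{i+1}$ lies in $E_{i+1}$ exactly when its reduction $r$ lies in $E_i$ and
\[
\xi(r_0,\ldots,r_{i-1})=\xi'(\psi(r)_0,\ldots,\psi(r)_{i-1}).
\]
The words on the right are distinct for distinct $r$, and they play no part in $E_0,\ldots,E_i$. Hence $|E_i|$ is a Galton--Watson process with $|E_0|=1$ and offspring law $K\Bern(1/K)$. This is the process that counts fixed points of butterfly permutations in \cite{PZ24}, and $\E|E_i|=1$.

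For $s\ge2$, a sum of $z$ independent offspring variables has $s$th moment at most $z^s+O(z^{s-1})$, as one sees by expanding the power. So $\E|E_{i+1}|^s\le\E|E_i|^s+O(\E|E_i|^{s-1})$. Induction on $s$ gives $\E|E_i|^s=O((i+1)^{s-1})$.
\end{proof}

Consider two points in a class of contact $i$ with $\Delta b\equiv\Delta b'\equiv0\bmod K^j$, where $j\ge i$. A translation does not change $\Delta x,\Delta y,\Delta w$. So we may apply Lemma~\ref{l: linear} in both systems, with $t,t'$ taken at the first point, to get
\[
\Delta a-\Delta a'\equiv-(t-t')\big[(\Delta y-t\Delta w)+(\Delta y-t'\Delta w)\big]\bmod K^{2j+1}.
\]
The bracket is congruent to $\Delta b+\Delta b'$ modulo $K^{j+1}$, and $K^i$ divides $t-t'$. Therefore
\begin{equation}\label{eq: key}
\Delta a-\Delta a'\equiv-(t-t')(\Delta b+\Delta b')\bmod K^{i+j+1}.
\end{equation}

\subsection{Improving the exponent}

\begin{proposition}\label{prop: step}
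If $\gamma\in[\frac13,\frac12]$ is a rotation exponent, then so is $\gamma'=\frac16+\frac\gamma2$.
\end{proposition}

\begin{proof}
Fix an integer $s\ge1$ and $\delta>0$, and let $C\ge1$ be the corresponding constant for $\gamma$. Choose a prime $K$ with $K^\delta\ge4C^2$, and a random order on $\Z_K$ with $\|L^*\|_s\le CK^{\gamma+\delta}$.

Define $\prec$ on $\Z_{K^d}^3$ lexicographically by the digits
\[
(a_0,\ldots,a_{d-1},\ b_0,\ldots,b_{d-1},\ w_0,\ldots,w_{d-1}).
\]
Compare the digits of $b$ in the natural order. For each of the other $2d$ positions, use its own copy of the random order on $\Z_K$. These copies are independent of each other and of $\xi$. Let $\prec'$ be an independent copy of $\prec$, and fix a translation $\tau$.

Let $S$ be a subset of a class of contact $i$ on which $\tau$ is increasing. A point is determined by its $3d$ digit pairs $(a_0,a_0'),\ldots,(w_{d-1},w'_{d-1})$. Fix a position, and consider the points of $S$ with prescribed pairs at all earlier positions. Both orders are lexicographic, so the pairs of these points at the given position form a chain in the product of the two digit orders. Any such chain has fewer than $2K$ elements. At the following positions we can say more.
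\begin{enumerate}
\item[(a)] \emph{The pair $(a_j,a'_j)$ with $j<\min(2i,d)$.} Apply \eqref{eq: key} with $i$ in place of $j$, as Lemma~\ref{l: classes} allows. It shows that $a-a'$ is constant modulo $K^{2i}$ on the class. The earlier digits are prescribed, so $a'_j-a_j$ is constant modulo $K$. The chain has at most $L^*$ elements, where $L^*$ is computed from the two orders at this position.
\item[(b)] \emph{The pair $(b_j,b'_j)$ with $j<i$.} This pair is constant on the class.
\item[(c)] \emph{The pair $(b_j,b'_j)$ with $i\le j<d-i$.} Here $\Delta a=\Delta a'=0$ and $i+j+1\le d$, and $t-t'$ is $K^i$ times a unit. By \eqref{eq: key}, $b_j+b'_j$ is constant modulo $K$, so it takes at most two integer values. Distinct elements of the chain have distinct sums, so there are at most $2$ of them.
\item[(d)] \emph{The pair $(w_j,w_j')$ with $j<d-i$.} Here $\Delta b=\Delta b'=0$, so \eqref{eq: coords} gives $\Delta y=t\Delta w=t'\Delta w$. Hence $\Delta w\equiv0\bmod K^{d-i}$, and the chain has at most one element.
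\item[(e)] \emph{The pair $(w_j,w_j')$ with $j\ge d-i$.} Since $w'=w+w^\circ$, the chain has at most $L^*$ elements, as in (a).
\end{enumerate}
Cases (a) and (e) cover $n_i=\min(2i,d)+i\le2d$ positions. The number of positions covered by none of the cases is
\[
d-\min(2i,d)+\min(i,d-i)=d-i.
\]
Multiplying over the positions gives $|S|\le4^dK^{d-i}\Pi_i$, where $\Pi_i$ is a product of $n_i$ independent copies of $L^*$. This product is the same for all classes of contact $i$, and it is independent of $\xi$ and $\xi'$.

The quantity $d-i+\gamma n_i$ has slope $3\gamma-1\ge0$ in $i$ for $i\le d/2$, and slope $\gamma-1<0$ afterwards. It is therefore at most its value at $i=d/2$, which is $3d\gamma'$. So
\[
\|4^dK^{d-i}\Pi_i\|_s\le(4C^2K^{2\delta})^dK^{3d\gamma'}\le K^{3d(\gamma'+\delta)}.
\]
Summing over the classes with Lemma~\ref{l: classes}, we obtain
\begin{equation}\label{eq: cube}
\|L(\tau;\prec,\prec')\|_s=O\big(d^2K^{3d(\gamma'+\delta)}\big),
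\end{equation}
uniformly in $d$ and $\tau$.

It remains to pass to $\Z_m$. Take the least $d$ with $K^{3d}\ge m$, so $K^{3d}<K^3m$. Embed $\{0,\ldots,m-1\}$ in $\Z_{K^d}^3$ by writing integers with three digits in base $K^d$, and restrict $\prec$ to the image. A rotation of $\Z_m$ adds either $c$ or $c-m$, which we regard as constants modulo $K^{3d}$. Once the constant and the two carries are specified, the rotation agrees with a translation of $\Z_{K^d}^3$. So $\Z_m$ splits into at most $8$ sets, on each of which \eqref{eq: cube} applies. The $L^s$ norm of the LIS of each rotation is then $O(m^{\gamma'+2\delta})$, uniformly in $m$ and $c$. As $s$ and $\delta$ were arbitrary, $\gamma'$ is a rotation exponent.
\end{proof}

We can now combine the two constructions.

\begin{theorem}\label{thm: main}
For each $m\ge2$ there are constants $C_m$ and $\gamma_m<\frac12$, with $\gamma_m=\frac13+o_m(1)$, such that the following holds. For every $n\ge1$, every transitive subgroup of $B_n^{(m)}$ has a conjugate $G$ in $S_N$ for which
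\[
N^{1/3}\le\E L(\sigma)\le C_mN^{\gamma_m},\qquad\sigma\sim\Unif(G).
\]
\end{theorem}

\begin{proof}
Starting from $\frac12$, Proposition~\ref{prop: step} shows that $\frac13+\frac16\cdot2^{-j}$ is a rotation exponent for every $j\ge0$. Hence so is $\frac13$. Given $\delta\in(0,1)$, take $s=1/\delta$. For all large $m$, there is then a random order on $\Z_m$ with $m^{1/s}\|L^*\|_s\le m^{1/3+3\delta}$. By Lemma~\ref{l: iterate} with $d=1$, the exponent $\frac13+3\delta$ is attainable for all large $m$.

The infimum of the attainable exponents for $m$ is at least $\frac13$ by Proposition~\ref{prop: lower}, so it tends to $\frac13$. By Theorem~\ref{thm: below half}, it is below $\frac12$ for each $m$. Choose an attainable $\gamma_m<\frac12$ within $1/m$ of this infimum. The lower bound is Proposition~\ref{prop: lower}.
\end{proof}

Every $p$-subgroup of $S_{p^n}$ is conjugate to a subgroup of $B_n^{(p)}$. This yields:

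\begin{corollary}\label{cor: sylow}
Let $p$ be prime and $N=p^n$. Every transitive $p$-subgroup of $S_N$ has a conjugate on which the expected LIS is at most $C_pN^{\gamma_p}$. In particular, \eqref{eq: main} holds.
\end{corollary}

\begin{remark}
For large $m$, the conjugating permutation can be taken to preserve the nested blocks, because the proof uses Lemma~\ref{l: iterate} with $d=1$. It only changes the order of the children at each vertex. By \eqref{eq: PZ}, this change alone moves the exponent of $B_n^{(m)}$ from $1-o_m(1)$ to $\frac13+o_m(1)$. The same is true of $B_{s,n}^{(m)}$, whose expected LIS is exactly $N^{\alpha_m}$ \cite{PZ24}.
\end{remark}

\begin{remark}
For each prime $p$ and all large $n$, the uniform law on some $p$-Sylow subgroup violates the bound $\E\LCS\ge\sqrt N$ conjectured in \cite{BZ} by a power of $N$. Such a subgroup has long decreasing subsequences. If $D(\sigma)$ is the length of the longest one, then $L(\sigma)D(\sigma)\ge N$ by the Erd\H os--Szekeres theorem, and Jensen's inequality gives $\E D(\sigma)\ge N^{1-\gamma_p}/C_p$.
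\end{remark}

For a fixed prime $p$, we have shown only that the infimum of the attainable exponents lies in $[\frac13,\frac12)$. We do not know whether it equals $\frac13$, even for $p=2$.

\end{document}
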